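\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[DIV=11]{typearea}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DontPrintSemicolon

\newcommand{\congest}{\textsf{CONGEST}\xspace}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\hop}{\mathsf{hop}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\depth}{\mathsf{depth}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ot}{\tilde O}
\newcommand{\Signs}{\textsc{CycleSigns}\xspace}
\newcommand{\Spec}{\textsc{SpeculativeBroadcast}\xspace}

\title{Distributed Exact All-Pairs Shortest-Path Trees\\ with Short Messages in $n^{1+o(1)}\log\log W$ Rounds}
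\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernstein and Nanongkai [STOC'19] solved exact weighted all-pairs shortest paths (APSP) in $\ot(n)$ rounds of the CONGEST model. They allow arbitrary weights, provided that a distance fits in one message. With the standard $O(\log n)$-bit messages and integer weights of magnitude at most $W$, their bound becomes $\ot(n\log W)$. Even for weights that are fractions with $O(\log n)$ bits, we know of no earlier subquadratic bound.

We show that exact shortest paths can be found without transmitting their weights. Our randomized (Monte Carlo) algorithm computes a shortest-path tree from every source of a directed graph, or detects a negative cycle, in $n^{1+o(1)}\log\log W$ rounds. It uses $O(\log n)$-bit messages over bidirectional links and works whenever $\log\log W\le\poly(n)$. The bound is optimal up to the $n^{o(1)}$ factor. In contrast, $\Omega(n\log W/\log n)$ rounds are necessary for deterministic algorithms and for algorithms that output the numerical distances.

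As a consequence, exact routing tables can be built in $n^{1+o(1)}$ rounds for real weights under \emph{any} publicly known $O(\log n)$-bit encoding. This covers fractions, floating-point numbers, Euclidean lengths and logarithms of probabilities.

The main tool finds the signs of all fundamental cycles of a weighted tree while sending $n^{o(1)}\log\log W$ bits per edge. To use it, we reduce the random filtered broadcast of Bernstein and Nanongkai to polylogarithmically many batches of comparisons.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

We consider all-pairs shortest paths (APSP) in the \congest model. The input is a weighted directed graph with $n$ nodes and $m$ edges, which also serves as the communication network. Each node initially sees only its own edges. In one round, neighbors can exchange $O(\log n)$ bits. Section~\ref{sec:prelim} gives the details.

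After the bounds of $\ot(n^{5/3})$ by Elkin \cite{Elk17} and $\ot(n^{5/4})$ by Huang, Nanongkai and Saranurak \cite{HNS17}, Bernstein and Nanongkai \cite{BN19} solved exact APSP in $\ot(n)$ rounds, which is optimal up to polylogarithmic factors \cite{CKP17}. One feature of their algorithm is that it accepts arbitrary weights. This rests on a convention, also used in \cite{Elk17,AR20}, that a link can carry an entire distance in one round.

For polynomially bounded integers the convention costs nothing. For other natural weights it hides a factor of about $n$. Suppose that the weight of a link is the reciprocal of its bandwidth. Each weight is an $O(\log n)$-bit fraction, but the weight of a path can have $\Theta(n\log n)$ bits. The same problem arises for Euclidean lengths, for probabilities that multiply along a path, and for floating-point numbers added without rounding. These are all ordinary \congest inputs. To our knowledge, the best worst-case bound for them is $O(n^2)$, obtained by collecting the whole graph.

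More generally, for integer weights of magnitude at most $W$, cutting the messages of \cite{BN19} into pieces gives $\ot(n\log W)$ rounds. Algorithms that work through the distance scales \cite{HNS17,GT24} also pay a factor of $\log W$. This factor is necessary if the distances must be written down. Routing, however, needs only the paths. We ask whether the paths can be found exactly without communicating their weights.

\paragraph{Our result.} They can, and the dependence on $W$ drops exponentially.

\begin{theorem}\label{thm:main}
Let $G$ be a directed network with integer weights in $[-W,W]$, where $W\ge4$ and $\log\log W\le\poly(n)$. There is a randomized \congest algorithm, using $O(\log n)$-bit messages over bidirectional links, that runs in
\[
n\cdot 2^{O(\sqrt{\log n\log\log n})}\cdot\log\log W
\]
rounds. With high probability it decides whether $G$ has a negative cycle and, if not, computes an exact shortest-path tree and the set of tight edges for every source.
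\end{theorem}

Each node learns its parent in every tree. Running the algorithm on the reversed graph gives each node its next hop towards every destination. When the weights have $n^{100}$ bits, the running time is still $n^{1+o(1)}$, which is far too little to send even one weight across a link.

The theorem is almost tight. It also needs both the randomness and the form of the output.

\begin{theorem}\label{thm:lower}
Let $n$ and $W$ exceed a sufficiently large constant. The following bounds hold with $O(\log n)$-bit messages, even on undirected networks of hop diameter $3$ with weights in $\{1,\dots,W\}$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Computing all shortest-path trees with probability $2/3$ takes $\Omega(n\log\log W/\log n)$ rounds.
\item Computing them deterministically takes $\Omega(n\log W/\log n)$ rounds.
\item Computing all exact distances with probability $2/3$ takes $\Omega(n\log W/\log n)$ rounds.
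\end{enumerate}
\end{theorem}

Because the dependence on $W$ is so mild, Theorem~\ref{thm:main} applies to every way of describing a real weight in one message.

\begin{corollary}\label{cor:codes}
Fix any publicly known list of $\poly(n)$ real numbers, and let each edge weight be given by its index in the list. Then the task of Theorem~\ref{thm:main} can be solved with high probability in $n^{1+o(1)}$ rounds with $O(\log n)$-bit messages.
\end{corollary}

For example, the list may contain all numbers $a/b$, $a2^{\pm b}$, $\sqrt a$ and $\log(a/b)$ with positive integers $a,b\le\poly(n)$. We assume nothing about how close the weights of two paths can be. Within the same time bounds one can also find a farthest pair, a center and a minimum-weight directed cycle (Corollary~\ref{cor:more}).

\paragraph{Other related works.} Ghaffari and Trygub \cite{GT24} gave a different $\ot(n)$-round algorithm for undirected graphs with polynomially bounded integer weights. Agarwal and Ramachandran \cite{AR20} gave a deterministic $\ot(n^{4/3})$-round algorithm under the long-message convention. Strongly polynomial algorithms in other models, such as the parallel algorithm of \cite{HLLZ26}, likewise charge unit cost for an operation on a distance.

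The closest work in spirit is by Karczmarz, Nadara and Soko{\l}owski \cite{KNS24}. They compute single-source shortest paths with short nonnegative rational weights in near-linear time on the word RAM, also by comparing paths of a tree without writing out their weights. Their algorithm is sequential and uses properties of short fractions. Kane, Lovett and Moran \cite{KLM19} showed that the signs of many linear forms can be inferred from few comparisons. Their number of comparisons grows with the number of variables, which here is $m$. For a single sum of numbers held by different parties, Nisan \cite{Nis93} and Viola \cite{Vio15} showed how to find the sign by fingerprinting and binary search. We use their method as a basic step.

\paragraph{Techniques.} The difficulty is that APSP needs a great many comparisons. Each involves a long path, and each may depend on different digits of the weights. We introduce two primitives.

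The first, \Signs, takes a tree with any number of extra edges and finds the sign of every fundamental cycle with low congestion. It lets a cycle whose weight nearly cancels act as a shortcut for cycles that cancel less. The combinatorial structure behind it is an ordered relative of the low-congestion cycle covers of Parter and Yogev \cite{PY19}. The second, \Spec, carries out the random filtered broadcast of \cite{BN19} with polylogarithmically many batches of comparisons, rather than one batch per hop.

\paragraph{Remark.} For polynomially bounded integers, the algorithm of \cite{BN19} remains faster than ours by an $n^{o(1)}$ factor. It is also Las Vegas and works with broadcast or unidirectional communication. Ours is Monte Carlo and sends different messages to different neighbors, in both directions.

\section{High-Level Overview}\label{sec:overview}

We never store a distance estimate as a number. For each source we keep a tree whose vertices are hosted by network nodes, and an estimate is the weight of a root path in this tree. Comparing two estimates means finding the sign of the weight of a cycle, made of a tree path and one extra edge, called a \emph{chord}. We aim for about $n$ rounds and $n^{o(1)}$ messages per link for each source. Random delays then let all sources run together.

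\paragraph{Comparing with low congestion.} To find the sign of a cycle we must locate the leading digit of its weight. One sweep of fingerprints down the tree tests one digit position for all chords at once. But the chords may need thousands of different positions, and one tree edge may lie on all their cycles.

We therefore first sort the chords into $K$ classes by the magnitude of their cycles. From the viewpoint of one class, a chord of a smaller class agrees with the tree to more than the required precision. It can be used as if it were a tree edge. So each class may choose its own forest from the tree edges and the smaller chords. We show that these forests can be chosen with only polylogarithmic overlap, however large $K$ is. The reason is that a chord with a long detour creates a shortcut for all later chords, and this cannot happen often. We then recurse on all classes in parallel. Each level divides the number of chords by $K$ and multiplies the overlap by a polylogarithmic factor.

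\paragraph{Comparing in few batches.} Each batch of comparisons costs about $n$ rounds, so we can afford few of them. We compute APSP by repeated squaring. For one source, a squaring is a filtered broadcast: every node $b$ offers a route along its own tree, and the offer is dropped where it first fails to improve the current estimate. If the offers are released in a random order, few of them survive at any node.

As described, an offer waits for a comparison at every hop. Instead we let it run ahead along a heavy path of its tree and check all these hops together. Many doomed offers might then pile up at one node. To prevent this, nodes charge prices, and an offer may spend only twice the price of the part of its path that is already verified. Crowded nodes raise their prices. Since verified parts overlap little, the total price stays $O(n)$. An offer that survives a batch has doubled its verified price, so $O(\log n)$ batches suffice for a heavy path.

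\section{Preliminaries}\label{sec:prelim}

\subsection{The CONGEST Model}

The network is a simple directed graph $G=(V,E)$ whose underlying undirected graph is connected. A \emph{link} is a pair of adjacent nodes. In each round, a node may send one $O(\log n)$-bit message over each of its links, regardless of edge directions. Local computation is free. The weight $w(e)$ is known to the two ends of $e$, and all nodes know $n$ and $W$. After $O(n)$ rounds we may assume that $V=\{0,\dots,n-1\}$ and that a spanning tree of the links has been fixed.

\subsection{Notation and Problem Definition}

Logarithms are binary unless written $\ln$. \emph{With high probability} (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. We write $\Gamma$ for any factor of the form $2^{O(\sqrt{\log n\log\log n})}$; it absorbs polylogarithmic factors. If there is no negative cycle, $\dist(s,v)$ is the distance from $s$ to $v$. An edge $(u,v)$ is \emph{tight for $s$} if $\dist(s,u)+w(u,v)=\dist(s,v)<\infty$.

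\begin{definition}[All-pairs shortest-path trees]
For each source $s$, the algorithm must choose a tree of shortest paths from $s$ to all nodes reachable from $s$. Every node must know its parent in each tree that contains it.
\end{definition}

Computing the tight edges means that the ends of each edge know for which sources it is tight. The next definition is our substitute for arithmetic.

\begin{definition}[Comparison graph]
A \emph{comparison graph} $(T,C)$ consists of a tree $T$ and a set $C$ of further edges, called \emph{chords}, between distinct vertices of $T$. Its vertices are called \emph{points}. Each point is hosted by a network node. The ends of each edge have equal or adjacent hosts, and both hosts know the orientation and the integer weight of the edge. The \emph{load} is the largest number of edges that lie over one link.

A \emph{potential} is a function $\phi$ with $\phi(y)-\phi(x)=w(x,y)$ for every tree edge $(x,y)$. It is unique up to an additive constant. The \emph{slack} of an edge $e=(x,y)$ is $r(e)=\phi(x)+w(e)-\phi(y)$.
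\end{definition}

Parallel edges are allowed, and orientations affect only signs. The slack of a chord is the signed weight of the cycle that it forms with $T$. One \congest round on a comparison graph of load $\mu$ can be simulated in $\mu$ rounds of the network.

\subsection{Distributed Algorithmic Primitives}

\paragraph{Broadcast and spanning forests.} Any $k$ messages can be made known to all nodes in $O(n+k)$ rounds. In a graph with at most $N$ vertices, Bor\r{u}vka's algorithm finds component labels and a rooted spanning forest of a marked subgraph in $O(N\log N)$ rounds, with $O(\log N)$ messages per edge (see \cite{GHS83}). It may be started from any disjoint connected vertex sets, which are then treated as contracted.

\paragraph{Scheduling.} The \emph{dilation} of an algorithm is its number of rounds. Its \emph{congestion} is the largest total number of messages that it sends over one link. We use random delays \cite{LMR94,Gha15} in the following form.

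\begin{lemma}\label{lem:schedule}
Consider $n$ algorithms that do not interact, each with dilation at most $d$ and congestion at most $c$, where $c,d\le\poly(n)$ are known. W.h.p.\ they can all be executed in $O((d+nc)\log n)$ rounds.
\end{lemma}
\begin{proof}
One node draws an independent delay for each algorithm, uniformly from $\{1,\dots,nc\}$, and broadcasts the delays. An algorithm uses a given link at a given step with probability at most $1/n$. By the Chernoff and union bounds, every link is used by $O(\log n)$ algorithms at every step. Each step therefore takes $O(\log n)$ rounds.
\end{proof}

\section{The Algorithm}\label{sec:algorithm}

In this section we derive Theorem~\ref{thm:main} from the following result, which is proved in Section~\ref{sec:signs}.

\begin{theorem}[\Signs]\label{thm:signs}
Consider a comparison graph with at most $N\le\poly(n)$ points, $\poly(n)$ edges, load at most $\mu$, and weights of absolute value less than $2^B$, where $1\le\log B\le\poly(n)$. Suppose that all nodes know these bounds and share a fresh random seed of $O(\log n+\log B)$ bits. There is an algorithm with dilation $N\mu\Gamma\log B$ and congestion $\mu\Gamma\log B$ after which, w.h.p., the ends of every chord know whether its slack is negative, zero or positive.
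\end{theorem}

We first replace each weight $w(u,v)$ by $2^{n^2}w(u,v)+2^{nu+v}$. Over any set of edges, the second terms sum to less than $2^{n^2}$, and the sum determines the set. Hence negative cycles stay negative and all other cycles become positive. If there is no negative cycle, shortest paths become unique and remain shortest for the original weights. Until Section~\ref{sec:total}, $w$ and $\dist$ refer to the new weights, and $\hop(u,v)$ is the number of edges on the shortest path from $u$ to $v$. All our comparison graphs will have $B=O(n^2+\log W)$, so
\[
\log B=O(\log n+\log\log W).
\]

For every node $b$ we maintain a tree $T_b\subseteq G$ directed away from $b$. Each node knows its parent and children in each tree. For $v\in T_b$, let $\delta(b,v)$ and $\depth_b(v)$ be the weight and the number of edges of the tree path from $b$ to $v$. Call $T_b$ \emph{$h$-accurate} if every $v$ with $\hop(b,v)\le h$ lies in $T_b$ and has $\delta(b,v)=\dist(b,v)$. Initially $T_b$ consists of the edges leaving $b$, and is $1$-accurate.

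There are $\lceil\log n\rceil$ \emph{phases}, each of which doubles the accuracy. A phase runs Algorithm~\ref{alg:main} for all sources $s$, and replaces the trees only when all these runs have ended. Fix $s$. For $b\in T_s$ and $v\in T_b$, the \emph{value} of the pair $(b,v)$ is
\[
\val(b,v)=n\bigl(\delta(s,b)+\delta(b,v)\bigr)+\depth_b(v).
\]
The last term is less than $n$ and only breaks ties. Each node $v$ has a \emph{threshold} $\theta(v)$. We say that $b$ \emph{reaches} $v\in T_b$ if $\val(b,u)<\theta(u)$ for every $u$ on the path from $b$ to $v$ in $T_b$, including both ends.

\begin{algorithm}[ht]
\caption{One phase of the main algorithm, for source $s$}\label{alg:main}
\KwIn{The trees $T_b$, $b\in V$.}
\KwOut{A new tree rooted at $s$.}
Set $\theta(v)=\infty$ for all $v$.\;
\For{$j=0,\dots,\lceil\log n\rceil$}{
Each $b\in T_s$ joins $Z_j$ independently with probability $p_j=\min(1,2^j/n)$.\;
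Call $(b,v)$ \emph{live} if $b\in Z_j$ and $b$ reaches $v$. Find the live pairs by \Spec (Algorithm~\ref{alg:spec}), keeping the thresholds fixed.\;
Each $v$ that has a live pair $(b,v)$ sets $\theta(v)$ to the least value of such a pair.\label{line:min}\;
}
Each $v\ne s$ with finite threshold takes the pair $(b,v)$ that defines $\theta(v)$. Its new parent is its parent in $T_b$ if $b\neq v$, and its parent in $T_s$ if $b=v$.\;
Keep the nodes whose parent pointers lead to $s$.\;
\end{algorithm}

\paragraph{Representing the values.} No node computes a value or a threshold. We keep a tree of points that starts as a copy of $T_s$, with weights multiplied by $n$ and with potential zero at $s$. Each live pair $(b,v)$ adds a point hosted by $v$. If $v=b$, the point is attached to the copy of $b$ by an edge of weight zero. Otherwise it is attached to the point of its \emph{parent pair} $(b,u)$, where $u$ is the parent of $v$ in $T_b$, by an edge of weight $nw(u,v)+1$. The potential of the new point is $\val(b,v)$.

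A finite threshold $\theta(v)$ is stored as a pointer to a point hosted by $v$. To \emph{test} a pair $(b,v)$, take the edge that would attach its point and redirect its head to the threshold point of $v$. The resulting chord has slack $\val(b,v)-\theta(v)$. The pair \emph{passes} if this slack is negative; if $\theta(v)=\infty$, it passes without a chord. For Line~\ref{line:min}, each node joins every two of its live points by a chord of weight zero, and we call \Signs once.

\subsection{Correctness of the Main Algorithm (Algorithm~\ref{alg:main})}

\begin{lemma}\label{lem:double}
Suppose that there is no negative cycle and all input trees are $h$-accurate. Then the output tree is $2h$-accurate.
\end{lemma}
\begin{proof}
For a final threshold $\theta(v)<\infty$, put $x(v)=\lfloor\theta(v)/n\rfloor$. This is the weight of a walk from $s$ to $v$. Let $u$ be the new parent of $v$, chosen through the pair $(b,v)$. If $b\ne v$, then $(b,u)$ was also live, so $\theta(u)\le\val(b,u)$. If $b=v$, then $u\in T_s$ and $u$ belongs to the last set $Z_j$. Whether or not $(u,u)$ was live then, we end with $\theta(u)\le\val(u,u)$. In both cases
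\[
x(u)+w(u,v)\le x(v).
\]
All cycles are positive, so the parent pointers contain no cycle. They therefore lead from every node with finite threshold to $s$. Since $x(s)\ge0$, the new tree path to $v$ has weight at most $x(v)$.

Now let $P$ be the shortest path from $s$ to $v$, and suppose that it has at most $2h$ edges. Let $b$ be the last node of $P$ with $b\in T_s$ and $\delta(s,b)=\dist(s,b)$. Since $T_s$ is $h$-accurate, $\hop(b,v)\le h$. Thus $T_b$ contains the part of $P$ from $b$ to $v$. For each $u$ on this part,
\[
\val(b,u)=n\cdot\dist(s,u)+\hop(b,u).
\]
Every other pair $(b',u)$ has a strictly larger value. This is clear if $\delta(s,b')+\delta(b',u)\ge\dist(s,u)+1$. Otherwise the walk through $b'$ is the unique shortest path to $u$. Then $b'$ lies on $P$ and has $\delta(s,b')=\dist(s,b')$, so it precedes $b$, and $\depth_{b'}(u)>\hop(b,u)$.

Hence $(b,v)$ is live in the first iteration with $b\in Z_j$. This gives $x(v)\le\dist(s,v)$, as required.
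\end{proof}

The next lemma is the sampling argument of \cite{BN19}. Because our thresholds stay fixed during an iteration, it holds for arbitrary trees $T_b$.

\begin{lemma}\label{lem:filter}
There is $\kappa=\Theta(\log n)$ such that, w.h.p., each node $v$ has at most $\kappa$ live pairs $(b,v)$ in each iteration.
\end{lemma}
\begin{proof}
Let $X_j$ be the set of all $b\in T_s$ that reach $v$ at the start of iteration $j$. It is determined before $Z_j$ is drawn. Thresholds only decrease, so $X_{j+1}\subseteq X_j$. Sort $X_j$ by $\val(b,v)$. If it has more than $c\ln n/p_j$ elements, then with probability at least $1-n^{-c}$ one of the first $\lceil c\ln n/p_j\rceil$ joins $Z_j$. Only elements before that one can remain in $X_{j+1}$. Thus w.h.p.\ $p_{j+1}|X_{j+1}|\le2c\ln n$. Also $p_0|X_0|\le1$. The live pairs correspond to $X_j\cap Z_j$, so a Chernoff bound finishes the proof.
\end{proof}

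\subsection{Correctness of \Spec (Algorithm~\ref{alg:spec})}

At the start of a phase we split each $T_b$ into heavy paths \cite{ST83}. Every internal node continues its path into a child with a largest subtree, and the other children start new paths. The \emph{level} of a heavy path is the number of other heavy paths met on the way to it from the root. Levels are at most $\log n$. The decomposition takes one convergecast and one broadcast in each tree.

Fix an iteration $j$ in which the bound of Lemma~\ref{lem:filter} holds, and put
\[
L=\lceil\log n\rceil+2,\qquad A=4\kappa L^3.
\]
On each heavy path of $T_b$, the live pairs form a prefix. If the first pair is live, we assign a \emph{runner} to find the rest. The runner's \emph{verified prefix} is the part already known to be live. The runner is \emph{finished} once it has verified its whole path or found the first pair that is not live.

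Each node has a \emph{price}, and the price of a path is the sum over its nodes. Each unfinished runner has a \emph{budget}. Its \emph{range} is the longest prefix of its path, possibly empty, whose current price is within the budget.

\begin{algorithm}[ht]
\caption{\Spec}\label{alg:spec}
\KwIn{The set $Z_j$ and the thresholds.}
\KwOut{The live pairs, each with its point.}
\For{$i=0,\dots,\lfloor\log n\rfloor$}{
In the trees $T_b$ with $b\in Z_j$, test the first pair of each level-$i$ heavy path, provided that $i=0$ or its parent pair is live. Start a runner for each pair that passes.\label{line:first}\;
Set all prices to $1$.\;
\For{each of $L$ stages}{
Each unfinished runner sets its budget to twice the price of its verified prefix.\;
\For{$p=2^{1-L},\dots,1/2,1$}{
\For{each of $L$ trials}{
Sample each unfinished runner independently with probability $p$. Each node that lies in more than $A$ sampled ranges doubles its price.\label{line:trial}\;
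}
}
Each unfinished runner tests the unverified pairs among its range and the first pair beyond it. It extends its verified prefix up to the first pair that fails or was not tested.\label{line:test}\;
}
}
\end{algorithm}

In Line~\ref{line:test}, the unverified pairs inside a range receive temporary points, attached in the same way as live ones. Every tested pair then has a parent pair with a point. So all tests in this line form a single call to \Signs, as do all tests in Line~\ref{line:first}.

\begin{lemma}\label{lem:price}
The total price of all nodes never exceeds $2n$. For each level, all runners are finished after its $L$ stages. Hence the algorithm finds exactly the live pairs.
\end{lemma}
\begin{proof}
Fix a level and use induction over its $L^3$ trials. Each node lies in at most $\kappa$ verified prefixes. The total price was at most $2n$ when the current budgets were set, so they sum to at most $4\kappa n$. The prices of the current ranges sum to no more than this. A node that doubles its price lies in more than $A$ ranges. Therefore a trial raises the total price by at most $4\kappa n/A=n/L^3$. The total starts at $n$, so it stays at most $2n$.

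Consider a runner that is unfinished after a stage. Its verified prefix contains its range and the next node, so the price of this prefix exceeds the budget. Thus the price of the verified prefix has more than doubled during the stage. It starts at $1$, and $2^L>2n$, so this cannot happen $L$ times. The last claim follows by induction on the level.
\end{proof}

\subsection{Complexity of \Spec (Algorithm~\ref{alg:spec})}

\begin{lemma}\label{lem:ranges}
W.h.p., each node lies in at most $8A$ sampled ranges in each trial, and in at most $2A$ ranges whenever Line~\ref{line:test} is executed.
\end{lemma}
\begin{proof}
During a stage the budgets are fixed and the prices increase, so ranges only shrink. We claim that each node lies in at most $4A/p$ ranges before the trials with rate $p$, and in at most $2A/p$ ranges after them.

The first bound holds for the initial rate, because a node lies on at most one heavy path of each tree. For later rates it is the second bound for the preceding rate. To prove the second bound, note that a node in more than $2A/p$ ranges lies in more than $A$ sampled ranges w.h.p., by a Chernoff bound. If a node still lay in more than $2A/p$ ranges after the $L$ trials, it would have done so throughout, and would have doubled its price $L$ times. This contradicts Lemma~\ref{lem:price}.

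The first bound and another Chernoff bound give the limit of $8A$ sampled ranges. The second bound for $p=1$ gives the limit of $2A$ ranges.
\end{proof}

To implement Line~\ref{line:trial}, each sampled runner sends a token along its path, carrying $b$ and the remaining budget. A node subtracts its price, and discards the token without counting it if the budget is insufficient. Prices change only at the end of the trial. Tokens have $O(\log n)$ bits and each node forwards at most $8A$ of them. So a trial has dilation $O(nA)$ and congestion $O(A)$. Setting budgets, creating temporary points and extending verified prefixes are done by tokens in the same way.

At any time a node hosts one point of the copy of $T_s$, at most $\kappa L$ points of live pairs, and at most $2A$ temporary points. Each point has at most one tree edge to its parent, and starts at most one chord over any given link. We obtain the following.

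\begin{corollary}\label{cor:spec}
W.h.p., \Spec makes $O(\log^2n)$ calls to \Signs, on comparison graphs with $O(n\log^4n)$ points and load $O(\log^4n)$. Its other steps have dilation $\ot(n)$ and congestion $\ot(1)$.
\end{corollary}

\subsection{Complexity of the Main Algorithm (Algorithm~\ref{alg:main})}\label{sec:total}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Give every step a fixed time window and message allowance according to the bounds above. Excess messages, which arise only in a failure event, are dropped. Over all phases, each source makes $O(\log^4n)$ calls to \Signs. We broadcast one fresh seed for each of these calls in advance, to be used by all sources.

By Corollary~\ref{cor:spec} and Theorem~\ref{thm:signs}, one phase for one source has dilation $n\Gamma\log B$ and congestion $\Gamma\log B$. This includes informing the new parents, flooding the new tree from $s$, and finding its heavy paths. By Lemma~\ref{lem:schedule}, all phases for all sources take $n\Gamma\log B$ rounds, which is $n\Gamma\log\log W$. These time bounds hold whether or not there is a negative cycle.

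Finally, return to the original weights. For each $s$, call \Signs on $T_s$, with all other edges between nodes of $T_s$ as chords. Report a negative cycle if, for some $s$, a chord has negative slack or an edge leaves $T_s$. This is within the same time bound.

If there is no negative cycle, Lemma~\ref{lem:double} shows that each $T_s$ is a complete shortest-path tree. Nothing is reported, and the tight edges are the tree edges and the chords of slack zero. If there is a negative cycle, let $s$ lie on it. Either an edge leaves $T_s$, or all nodes of the cycle lie in $T_s$. In the second case the slacks along the cycle sum to its weight, so one of them is negative.
\end{proof}

\section{Computing the Signs of All Cycles}\label{sec:signs}

We now prove Theorem~\ref{thm:signs}. Let $K=2^{\lceil\sqrt{\log n\log\log n}\rceil}$. Algorithm~\ref{alg:signs} gives the recursion. Until Section~\ref{sec:signs-total}, rounds and messages are counted in the comparison graph, as if it were the network.

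\begin{algorithm}[ht]
\caption{\textsc{CycleSigns}$(T,C)$}\label{alg:signs}
\KwOut{The sign of the slack of every chord in $C$.}
Determine the signs of some chords, and split the others into classes $C_1,\dots,C_K$ of increasing absolute slack, each of size at most $|C|/K$ (Lemma~\ref{lem:split}).\;
For $a=1,\dots,K$, find a forest $F_a\subseteq T\cup C_1\cup\dots\cup C_{a-1}$ that connects the two ends of every chord in $C_a$, so that the forests have small overlap (Lemma~\ref{lem:forests}).\;
For each $a$ and each tree $T'$ of $F_a$ in parallel, recurse on $T'$ and the chords of $C_a$ with both ends in $T'$, if there are any.\;
\end{algorithm}

\subsection{Splitting the Chords by Magnitude}

For a \emph{position} $j\in\{0,\dots,B\}$, let $r_j(e)$ be the slack of $e$ when every weight $w$ is replaced by $\lfloor w/2^j\rfloor$. The cycle of a chord has at most $N$ edges, so
\[
|r_j(e)-2^{-j}r(e)|<N.
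\]
Put $Q=5N^2$. At position $j$, call a chord \emph{large} if $|r_j(e)|>Q$, \emph{small} if $j>0$ and $|r_j(e)|<N$, and \emph{settled} otherwise. For a settled chord, $r(e)$ and $r_j(e)$ have the same sign. For the others,
\begin{equation}\label{eq:gap}
|r(e)|>4N^2\,2^j\ \text{ if $e$ is large},\qquad |r(e)|<2N\,2^j\ \text{ if $e$ is small}.
\end{equation}
A \emph{probe} at position $j$ tells each chord whether it is large and, if not, tells it $r_j(e)$. We implement probes by almost-linear fingerprints, following \cite{Nis93,Vio15}.

\begin{lemma}\label{lem:probe}
A probe at a position known to all points takes $O(N)$ rounds and $O(1)$ messages per edge. For a fixed comparison graph and position, it is correct w.h.p.\ over the seed.
\end{lemma}
\begin{proof}
Let $R$ be a sufficiently large polynomial in $n$, and let $B'=B+\lceil\log(6N^2)\rceil$. The seed consists of a prime $p$, uniform among the first $RB'$ primes greater than $R$, and a uniform $\alpha\in\{0,\dots,p-1\}$. It has $O(\log n+\log B)$ bits.

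For an edge with truncated weight $y$, its hosts compute two numbers: $y\bmod(2Q+1)$, and the fractional part of $\alpha y/p$ rounded down to a multiple of $1/R$. Both have $O(\log n)$ bits. We accumulate their signed sums down the tree, the first modulo $2Q+1$ and the second modulo $1$. The ends of each chord $e$ then exchange their sums. They obtain the integer $z\in[-Q,Q]$ congruent to $r_j(e)$ modulo $2Q+1$, and a number $\gamma$ within $N/R$ of $\alpha r_j(e)/p$ on the circle $\mathbb R/\mathbb Z$. They declare $r_j(e)=z$ if $\gamma$ is within $N/R$ of $\alpha z/p$, and declare $e$ large otherwise.

If $e$ is not large, then $r_j(e)=z$ and the answer is correct. If $e$ is large, then $r_j(e)-z$ is a nonzero integer of absolute value at most $2^{B'}$. So $p$ divides it with probability at most $1/R$. When $p$ does not divide it, $\alpha(r_j(e)-z)/p$ is uniform among the multiples of $1/p$ on the circle. An error requires this number to be within $2N/R$ of zero, which has probability at most $(4N+1)/R$.
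\end{proof}

Apart from the probes, \Signs is deterministic. We analyze it with exact probes and return to the error probability at the end.

\begin{lemma}\label{lem:split}
Using $O(K\log B)$ probes, convergecasts and broadcasts, we can determine the signs of some chords and partition the rest into classes $C_1,\dots,C_K$, each of size at most $|C|/K$, such that
\[
|r(e)|>N\,|r(e')|\qquad\text{whenever $e\in C_a$, $e'\in C_{a'}$ and $a'<a$}.
\]
\end{lemma}
\begin{proof}
Given a set of chords, we look for a position at which at most half of them are large and at most half are small. No chord is small at position $0$, and no chord is large at position $B$. If neither position works, run a binary search. It maintains a lower position with a large majority and a higher position with a small majority. These positions cannot become adjacent, because by \eqref{eq:gap} no chord is large at $j$ and small at $j+1$. So the search succeeds within $O(\log B)$ probes.

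After each probe, the root of $T$ collects the two counts and broadcasts the outcome. Thus all points follow the search, and positions need not be transmitted.

At the position found, the settled chords learn their signs. Split the others into the small ones followed by the large ones. Repeat on both sets, to depth $\log K$. Any two resulting classes were separated at some position at which the earlier class was small and the later class was large. The inequality follows from \eqref{eq:gap}.
\end{proof}

\subsection{Forests with Small Overlap}

In this subsection we ignore weights and orientations, and give the edges auxiliary \emph{lengths}. We first show that if chords are inserted one at a time, their detours are short on average. The proof is a girth argument of the kind used for greedy spanners \cite{ADD93} and online Steiner forests \cite{AAB04}.

\begin{lemma}\label{lem:detour}
Let $T$ be a tree on at most $N$ points with chords $e_1,\dots,e_t$. Suppose that every edge has length at least $1$, and that the total length is $\Phi$. Let $d_i$ be the distance between the ends of $e_i$ in $T\cup\{e_1,\dots,e_{i-1}\}$. Then $\sum_i d_i=O(\Phi\log N\log\Phi)$.
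\end{lemma}
\begin{proof}
Fix $0<\lambda\le\Phi$, and put $g=2\log N+2$ and $\rho=\lambda/(3g)$. Choose a maximal set of points with pairwise distances greater than $\rho$ in $T$. View edges as line segments. If at least two points are chosen, the balls of radius $\rho/2$ around them are disjoint, and each has length at least $\rho/2$. In any case the number $q$ of chosen points is at most $2\Phi/\rho$. Assigning each point to a nearest chosen point gives $q$ parts, each of diameter at most $2\rho$ in $T$.

At most $\Phi/\rho$ chords are longer than $\rho$. Among the other chords, consider those with $d_i>\lambda$ as a multigraph on the parts. This multigraph has no cycle with at most $g$ edges, where loops and parallel pairs count as cycles. Otherwise the chord with the largest index on such a cycle would have $d_i\le3\rho g=\lambda$.

On the other hand, a multigraph with $q$ vertices and more than $2q$ edges has a subgraph of minimum degree at least $3$. Breadth-first search in that subgraph finds a cycle with at most $2\log q+2\le g$ edges. Hence
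\[
|\{i:d_i>\lambda\}|\le\Phi/\rho+2q\le15g\Phi/\lambda.
\]
The indices with $\lambda<d_i\le2\lambda$ therefore contribute at most $30g\Phi$ to the sum. Since $1\le d_i\le\Phi$, summing over powers of two proves the lemma.
\end{proof}

Next we need an approximate Steiner forest with low congestion. We use a coarse version of the standard method of growing balls and merging components \cite{AKR95,GK15}.

\begin{lemma}\label{lem:steiner}
Let $H$ be a connected graph on at most $N$ points, with edge lengths at least $1$ and total length at most $\poly(n)$. Let $C'$ be a set of further edges, which may be used for communication. Let $\opt$ be the least length of a subgraph of $H$ that connects the two ends of every edge in $C'$. A forest with this property and length $O(\log n)\cdot\opt$ can be found in $O(N\log^2n)$ rounds, with $O(\log^2n)$ messages per edge.
\end{lemma}
\begin{proof}
We grow an edge set $F$, initially empty. A point is \emph{open} if it is an end of an edge of $C'$ whose ends lie in different components of $F$. A component is \emph{active} if it contains an open point. For $\lambda=1,2,4,\dots$, until $\lambda$ exceeds the bound on the total length, do the following.
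\begin{enumerate}[label=(\roman*),noitemsep]
\item Run a breadth-first search in $H$ from all points of active components for $2N$ rounds, where an edge of length $\ell$ takes $\lceil\ell N/\lambda\rceil$ rounds to cross. Each reached point joins the first search that arrives. This gives one connected \emph{cell} for each active component.
\item Call two cells adjacent if an edge of $H$ of length at most $\lambda$ joins them. Find a spanning forest of this adjacency graph by Bor\r{u}vka's algorithm.
\item For each chosen edge, add to $F$ the edge and the search paths to its two ends.
\end{enumerate}
The search reaches every point within distance $\lambda$ of an active component, and its paths have length at most $2\lambda$. So each chosen edge adds length at most $5\lambda$.

After step $\lambda$, open points in different components are at distance greater than $\lambda$ in $H$. Indeed, they were also open before the step. A path of length at most $\lambda$ between them would pass through a sequence of adjacent cells, and their components would have merged. Before the first step, the same statement holds with $\lambda=1/2$. After the last step, it implies that no point is open.

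Suppose that step $\lambda$ starts with $q$ active components, and pick an open point in each. These points are more than $\lambda/2$ from each other, and each must be connected to a point more than $\lambda/2$ away. The balls of radius $\lambda/4$ around them are disjoint, and every feasible subgraph has length at least $\lambda/4$ inside each ball. Thus the step adds length at most $5\lambda q\le20\,\opt$.

There are $O(\log n)$ steps. Each takes $O(N\log N)$ rounds and $O(\log N)$ messages per edge. Here active components are found by comparing component labels across $C'$, and the marks in (iii) merge as they travel back along the search trees. We output a spanning forest of $F$.
\end{proof}

We combine the two lemmas using exponential lengths, as in online routing \cite{AAF97}.

\begin{lemma}\label{lem:forests}
Let $T$ be a tree on at most $N$ points, with disjoint classes $C_1,\dots,C_K$ containing $\poly(n)$ chords in total. There are forests $F_a\subseteq T\cup C_1\cup\dots\cup C_{a-1}$ such that $F_a$ connects the ends of every chord in $C_a$, and each edge lies in $O(\log^4n)$ forests. They can be found in $O(KN\log^2n)$ rounds, with $O(K\log^2n)$ messages per edge.
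\end{lemma}
\begin{proof}
Let $M$ be the total number of edges, and let $\eta=1/(c\log^3n)$ for a large constant $c$. Build the forests in order, using Lemma~\ref{lem:steiner}. For $F_a$, an edge that lies in $k$ earlier forests has length $\ell_a(e)=(1+\eta)^k$. Let $\Phi_a$ be the total $\ell_a$-length of all $M$ edges. We prove by induction that $\Phi_a\le2M$, starting from $\Phi_1=M$.

Suppose that $\Phi_a\le2M$. Order the chords by class, and let $d_i$ be the distances of Lemma~\ref{lem:detour} for the lengths $\ell_a$. Fix $b\le a$. For each $e_i\in C_b$, take a path of length $d_i$ between its ends that uses only tree edges and earlier chords. Form the union of these paths and delete the chords of $C_b$. By induction on $i$, what remains still connects the ends of each $e_i\in C_b$: every deleted chord on its path is earlier, so the ends of that chord are already connected.

Since $\ell_b\le\ell_a$, the optimum in the computation of $F_b$ is therefore at most $\sum_{e_i\in C_b}d_i$. By Lemmas~\ref{lem:steiner} and~\ref{lem:detour},
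\[
\Phi_{a+1}=M+\eta\sum_{b\le a}\ell_b(F_b)\le M+\eta\cdot O(\log n)\sum_i d_i\le M+\eta\cdot O(M\log^3n)\le2M.
\]
This completes the induction. An edge in $k$ forests has $(1+\eta)^k\le2M$, so $k=O(\log^4n)$.
\end{proof}

\subsection{Correctness and Complexity of \Signs (Algorithm~\ref{alg:signs})}\label{sec:signs-total}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
Let $e\in C_a$ be passed to a recursive call with tree $T'$. Its slack in that call is the signed weight of the cycle formed by $e$ and $T'$. Potentials cancel around a cycle, so this equals
\[
r(e)+\sum_{e'}\pm r(e'),
\]
where $e'$ runs over a path in $T'$ and $r$ denotes slack with respect to $T$. Edges of $T$ contribute zero. The other edges number fewer than $N$ and belong to earlier classes. By Lemma~\ref{lem:split}, they cannot change the sign. So the recursive call returns the right answer for $e$.

Each level divides the number of chords in a call by at least $K$, so the recursion has depth $J=O(\log n/\log K)$. An edge enters $O(\log^4n)$ recursive calls as a tree edge, and at most one as a chord. Hence each original edge belongs to at most $O(\log^4n)^J=\Gamma$ calls at any level.

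We run all calls of one level simultaneously. A link then carries at most $\mu\Gamma$ copies of edges. Its two ends order these copies by the original edge and the sequence of class indices, and serve them in turn. Every call has at most $N$ points. By Lemmas~\ref{lem:probe}, \ref{lem:split} and~\ref{lem:forests}, it uses $O(KN(\log B+\log^2n))$ rounds and $O(K(\log B+\log^2n))$ messages per edge. Summing over the $J$ levels gives the claimed dilation and congestion.

Finally, the execution with exact probes does not depend on the seed, and it makes $\poly(n)$ probes. By Lemma~\ref{lem:probe} and a union bound, w.h.p.\ the seed answers all of them correctly. The actual execution is then the same as the exact one.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We embed $\Theta(n)$ comparisons across a cut of two links. The randomized cost of one comparison is known \cite{Vio15,BW16}. For many comparisons, we include a short discrepancy proof based on the Hilbert matrix (compare \cite{SY23}).

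\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\lfloor(n-4)/2\rfloor$ and $M=\lfloor(W-1)/4\rfloor$. Alice holds $x\in\{1,\dots,M\}^k$ and the nodes $a_0,a_1,s_1,\dots,s_k$. Bob holds $y\in\{1,\dots,M\}^k$ and the nodes $b_0,b_1,t_1,\dots,t_k$. The edges $a_0b_0$ and $a_1b_1$ have weight $1$, and the other edges are
\[
w(s_ia_0)=2M+2x_i+1,\qquad w(s_ia_1)=w(t_ib_0)=2M,\qquad w(t_ib_1)=2M+2y_i.
\]
If $n$ is odd, Alice has one more node, joined to $a_0$ and $a_1$ with weight $2M$. The players can simulate a round by exchanging $O(\log n)$ bits.

The two three-edge paths from $s_i$ to $t_i$ have weight at most $6M+2$, and all other paths have weight at least $8M$. So the parent of $t_i$ in the tree of $s_i$ tells Bob whether $x_i\ge y_i$.

(a) Define the $M\times M$ matrix
\[
H_{uv}=\frac1{u-v+1/2}=\frac{1}{2\mathrm i}\int_0^{2\pi}e^{\mathrm i(u-v+1/2)\tau}\,d\tau.
\]
By Cauchy--Schwarz and Parseval, its spectral norm is at most $\pi$. The absolute values in each row sum to at least $\ln M$. From the $k$ comparisons Bob can announce the sign of $H^{\otimes k}_{xy}$.

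Draw $(x,y)$ with probability proportional to $|H^{\otimes k}_{xy}|$. The entries of $H^{\otimes k}$ in any rectangle sum to at most $\pi^kM^k$ in absolute value, while all absolute values sum to at least $(M\ln M)^k$. Thus each rectangle contributes at most $(\pi/\ln M)^k$ to the correlation between the answer and the true sign. A protocol with $c$ bits and fixed randomness has at most $2^c$ rectangles. Success probability $2/3$ therefore requires $2^c(\pi/\ln M)^k\ge1/3$, so $c=\Omega(k\log\log M)$.

(b) Suppose that $(x,x)$ and $(y,y)$ have the same transcript. Then so do $(x,y)$ and $(y,x)$, and Bob answers ``$\ge$'' in every coordinate on both. This forces $x=y$. So there are at least $M^k$ transcripts.

(c) Node $b_0$ learns $\dist(s_i,b_0)=2M+2x_i+2$ for every $i$. So Bob recovers $x$ with probability $2/3$, which requires $\Omega(k\log M)$ bits.
\end{proof}

\section{Open Problems}

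The first question is whether the $n^{o(1)}$ factor can be made polylogarithmic. It arises only from the recursion in \Signs. Lemma~\ref{lem:forests} gives polylogarithmic overlap for any number of classes, but it builds the forests one after another.

Bernstein and Nanongkai \cite{BN19} asked whether the best single-source bounds can be reached without scaling. With short messages, one can ask whether a single shortest-path tree can be found in $n^{1/2+o(1)}\log\log W$ rounds when the hop diameter is small. Finally, Theorem~\ref{thm:lower}(b) gives no superlinear bound in the setting of Corollary~\ref{cor:codes}, where the weights have short descriptions. We do not know whether randomness is needed there.

\appendix
\section*{Appendix}

\section{Real Weights with Short Descriptions}

We use the standard replacement of real numbers by integers that preserve the signs of short sums. Frank and Tardos \cite{FT87} gave an efficient version for rational inputs; existence is enough for us.

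\begin{proof}[Proof of Corollary~\ref{cor:codes}]
Let $\omega\in\mathbb R^d$ be the list, with $d\le\poly(n)$. For each $c\in\mathbb Z^d$ with $\|c\|_1\le2n$, impose the constraint $c\cdot z\ge1$, $c\cdot z=0$ or $c\cdot z\le-1$, according to the sign of $c\cdot\omega$. A large multiple of $\omega$ satisfies this finite system. The system fixes the sign of every coordinate, so its polyhedron has a vertex.

By Cramer's rule, multiplying this vertex by a positive integer gives an integer solution $z$ with $\|z\|_\infty\le(2nd)^d$. Fix one such solution. It depends only on $n$ and the list, so it can be built into the algorithm.

Replacing each weight $\omega_i$ by $z_i$ preserves the signs of cycles, the order of simple paths by weight, and the tight edges. Now apply Theorem~\ref{thm:main} with $\log\log W=O(\log n)$.
\end{proof}

\section{Farthest Pairs, Centers and Minimum Cycles}

\begin{corollary}\label{cor:more}
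In the setting of Theorem~\ref{thm:main} or Corollary~\ref{cor:codes}, suppose that there is no negative cycle. Within the same round bound we can find, w.h.p., a pair of nodes at maximum finite distance, and a minimum-weight directed cycle if a cycle exists. If $G$ is strongly connected, we can also find a node $s$ that minimizes $\max_v\dist(s,v)$.
\end{corollary}
\begin{proof}
For each $s$, start from a copy of the final tree $T_s$, with unperturbed weights and potential zero at the root. For the farthest pair and the center, all its points are \emph{candidates}, and we want the largest potential. For cycles, each edge $(u,s)$ with $u\in T_s$ gives a candidate hosted by $u$, attached to the copy of $u$ with weight $w(u,s)$, and we want the smallest potential.

Pick a remaining candidate uniformly at random. Attach to it a copy of the network's spanning tree with all weights zero. Join every remaining candidate, by a chord of weight zero, to the point of this copy with the same host. One call to \Signs now identifies the strictly better candidates. Keep only those, discard the copy, and repeat. Each repetition halves the number of candidates with probability at least $1/2$. So w.h.p.\ $O(\log n)$ repetitions find a best candidate for every source.

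Finally, run a knockout tournament among the sources. The comparison graph for a match consists of the root paths of the two candidates, a zero-weight path joining their roots, and a zero-weight path from one candidate to the host of the other. One chord then decides the match. Each of the $O(\log n)$ tournament rounds has at most $n$ matches, and their outcomes are broadcast. All these comparison graphs have $O(n)$ points and constant load, so Theorem~\ref{thm:signs} and Lemma~\ref{lem:schedule} give the bound.
\end{proof}

\end{document}
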